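# Quasiconvex constrained multicriteria location problems in the plane: A triangle test for nondominated boundary points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Puerto and Rodríguez-Chía described the weakly efficient points of strictly quasiconvex, inf-compact criteria on a closed convex region of the plane. Their main theorem concerns two criteria whose unconstrained solutions are all infeasible, and identifies the solution set with a specific path on the boundary of the region. We give a short proof under the same hypotheses, based on testing whether a point lies in a triangle. The proof needs neither the connectedness of the solution set nor the continuity of the criteria. The same test settles the case in which some unconstrained solution is feasible, where the published formula needs a correction. The results for three or more criteria follow from one application of Helly's theorem.

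*Keywords:* Location; Multicriteria; Weak efficiency; Quasiconvexity

## 1. Introduction

A site for a facility is usually judged by several criteria, and it must lie in a prescribed region. This leads to the vector minimization problem

$$v\text{-}\min_{y\in Y}\,(F_1(y),\dots,F_k(y)),\tag{1}$$

whose weakly efficient solutions one would like to be able to draw.

The classical instance takes each $F_i$ to be the distance to a demand point [1]. When all distances are measured in one norm, the constrained solutions are obtained by projection [2–4]. A projection formula is also available for strictly convex quadratic criteria [5]. For convex criteria, Ward [6] showed that subproblems with few criteria determine the solution set, and [7] gives a geometrical description in the plane. Reductions of this type for quasiconvex criteria appear in [8,9], and [10] relates constrained problems to unconstrained ones.

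Puerto and Rodríguez-Chía [11] studied (1) for strictly quasiconvex, inf-compact criteria and a closed convex set $Y\subseteq\mathbb R^2$. Their main theorem [11, Theorem 3.1] treats two criteria with no feasible unconstrained solution. It states that the solution set is a particular boundary path joining the minimizers of the two criteria on $Y$. A second theorem treats the remaining bicriteria case. The two proofs are separate, and rest on four technical lemmas and on Warburton's connectedness theorem for continuous criteria [12]. Three criteria are then handled with tangent cones. We know of no other proof of the bicriteria description at this level of generality.

Our proof rests on one observation. Let $p_i$ minimize $F_i$ on $Y$. Let $y$ be a boundary point that minimizes neither criterion on $Y$ and is not on the segment $[p_1,p_2]$. If a point $z$ of the plane is better than $y$ in both criteria, then

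> $y$ is weakly efficient if and only if it lies in the triangle $p_1p_2z$.

The outcome of this test is unchanged when $y$ moves slightly, so one test decides a whole arc. Apart from elementary convexity, the only tool is the winding number of a pentagon.

We obtain the main theorem in full, including the fact that its boundary path is well defined. The second bicriteria theorem [11, Theorem 3.2] is false as printed. We give two counterexamples, prove a corrected version, and recover the printed version for continuous criteria under two further conditions.

The set $C$ used below comes from [11], and the half-line argument in Lemma 3.2 is adapted from the proof of Lemma 3.1 there. Descriptions of solution sets by enclosure go back to [6,7]. Helly's theorem is applied to level sets in [8,11]. No result of [11] is assumed.

Section 2 fixes the model. Section 3 deals with two criteria, Section 4 with any number, and Section 5 concludes. The two lemmas are proved in Appendix A. Appendix B serves only for the comparison with [11, Theorem 3.2].

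## 2. The model

Let $Y\subseteq\mathbb R^2$ be nonempty, closed and convex, with boundary $\partial Y$. Each $F_i:\mathbb R^2\to\mathbb R$ is assumed to be

- *inf-compact*: every set $\{x:F_i(x)\le\rho\}$ is compact;
- *strictly quasiconvex*: if $F_i(z)<F_i(x)$, then $F_i<F_i(x)$ on the half-open segment $(x,z]$.

The second property is also called semistrict quasiconvexity, and all convex functions have it. A lower semicontinuous function with this property is quasiconvex [13].

Write $S_i(x)=\{z:F_i(z)<F_i(x)\}$. The assumptions give two facts.

**(A)** The set $S_i(x)$ is convex and does not contain $x$. If it contains $z$, it contains $(x,z]$.

**(B)** For fixed $z$, the set $\{x:z\in S_i(x)\}$ is the complement of a compact set.

We say that $z$ *dominates* $x$ if $z\in S_i(x)$ for every $i$. The set of weakly efficient points of (1) is

$$\mathrm{WE}(F_1,\dots,F_k;Y)=\{y\in Y:\ Y\cap S_1(y)\cap\dots\cap S_k(y)=\emptyset\}.$$

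It is compact by (B). We omit $Y$ from the notation when $Y=\mathbb R^2$. The set $\operatorname{proj}_Y(F_i)=\arg\min_YF_i$ is nonempty, compact and convex.

We use three standard properties of the winding number of a closed polygon about a point not on it:

- It is unchanged when the vertices and the point move continuously, as long as the point stays off the polygon.
- It is $0$ outside the convex hull of the polygon.
- It is $\pm1$ for a triangle and an interior point.

## 3. The bicriteria problem

Put

$$E=\mathrm{WE}(F_1,F_2;Y),\quad W=\mathrm{WE}(F_1,F_2),\quad P_i=\operatorname{proj}_Y(F_i),\quad P=P_1\cup P_2.$$

The points that dominate $x$ form the convex set $D(x)=S_1(x)\cap S_2(x)$, which is empty exactly when $x\in W$. By (A), a dominated point is dominated by points arbitrarily close to it. Hence

$$(W\cap Y)\cup P\ \subseteq\ E\ \subseteq\ (W\cap Y)\cup\partial Y.\tag{2}$$

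A point of $P_1\cap P_2$ dominates all of $Y\setminus P$. If there is such a point, then $E=P$, which is the assertion of [11] in that case. **From now on we assume $P_1\cap P_2=\emptyset$.**

Fix any $p_i\in P_i$ and any minimizer $a_i$ of $F_i$ on $\mathbb R^2$. We call $[p_1,p_2]$ the *chord* and denote its line by $\ell$. Let

$$\Delta(z)=\operatorname{conv}\{p_1,p_2,z\},\qquad C=W\cup[a_1,p_1]\cup[p_1,p_2]\cup[p_2,a_2].$$

The region $\operatorname{encl}(C)$ *enclosed* by the compact set $C$ is the union of the bounded components of $\mathbb R^2\setminus C$.

The following two lemmas hold whether or not $W$ meets $Y$. They are proved in Appendix A.

**Lemma 3.1.** *There is a locally constant function $\omega:\mathbb R^2\setminus C\to\mathbb Z$, zero outside $\operatorname{encl}(C)$, such that for all $x\in Y\setminus(C\cup P)$ and $z\in D(x)$,*

$$\omega(x)\ne0\iff x\in\Delta(z)\iff x\in\operatorname{int}\Delta(z).$$

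**Lemma 3.2.**

(i) *For $y\in\partial Y\setminus(C\cup P)$,*

$$y\in E\iff\omega(y)\neq0\iff y\in\operatorname{encl}(C).$$

(ii) *For $y\in[p_1,p_2]\setminus(W\cup P)$, the set $D(y)$ lies in one open half-plane $\Pi(y)$ bounded by $\ell$. This half-plane is locally constant in $y$, and $y\in E$ if and only if $Y\cap\Pi(y)=\emptyset$.*

### 3.1. The case $\mathrm{WE}(F_1,F_2)\cap Y=\emptyset$

Here $E\subseteq\partial Y$ by (2), so each $P_i$ is a point or a segment of $\partial Y$. A *bridge* is a component of $\partial Y\setminus P$ with one end in $P_1$ and the other in $P_2$. If $Y$ is bounded and has interior points, then $\partial Y$ is a closed curve and there are two bridges. Otherwise there is at most one.

In these terms, Definition 3.1 of [11] reads as follows.

**Definition 3.1.** The path $\partial(P_1,P_2)$ is $P\cup B$, where $B$ is a bridge. When there are two bridges, $B$ is chosen so that

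(a) $[p_1,p_2]\subseteq P\cup B$, if $\partial Y\cap\operatorname{encl}(C)=\emptyset$;

(b) $B\subseteq\operatorname{encl}(C)$, otherwise.

**Theorem 3.1.** *If $\mathrm{WE}(F_1,F_2)\cap Y=\emptyset$, then exactly one bridge satisfies Definition 3.1, and*

$$\mathrm{WE}(F_1,F_2;Y)=\partial(\operatorname{proj}_Y(F_1),\operatorname{proj}_Y(F_2)).$$

**Remark 3.1.** Formula (3) below selects the path without constructing $W$. It suffices to improve one point of $[p_1,p_2]\setminus P$ in both criteria and see on which side of $\ell$ the improved point lies.

**Proof.** Since $p_i\notin W$, we have $F_i(a_i)<F_i(p_i)$. Thus $(p_i,a_i]\subseteq S_i(p_i)$ misses $Y$, and $C\cap Y$ is the chord. The set $M=[p_1,p_2]\setminus P$ is a nonempty open segment. By Lemma 3.2(ii), $\Pi(m)$ is the same half-plane $\Pi$ for all $m\in M$.

Fix $m\in M$ and $z\in D(m)$. The points of $Y\setminus\ell$ near $m$ are outside $P$ and are dominated by $z$. They lie in $\Delta(z)$ exactly when they lie in $\Pi$. The part of $Y$ on either open side of $\ell$ is convex, misses $C$ and, if nonempty, comes arbitrarily close to $m$. By Lemma 3.1, therefore, $\omega\neq0$ on all of $Y\cap\Pi$, and $\omega=0$ on the part of $Y$ on the other side. Also $\omega=0$ on $(Y\cap\ell)\setminus(C\cup P)$, since no point of $\ell$ is interior to a triangle with side $[p_1,p_2]$. Lemma 3.2 now gives

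$$E=\begin{cases}P\cup M&\text{if }Y\cap\Pi=\emptyset,\\ P\cup(\partial Y\cap\Pi)&\text{if }Y\cap\Pi\neq\emptyset.\end{cases}\tag{3}$$

It remains to compare (3) with Definition 3.1.

In the first case, $M$ is a bridge. A second bridge misses $E$, so none of its points is enclosed, by Lemma 3.2(i). It lies in the connected set $\partial Y\setminus[p_1,p_2]$, which misses $C$. Hence no boundary point is enclosed, and (a) selects $M$.

In the second case, $Y\cap\Pi$ is enclosed and therefore bounded. So $\partial Y\cap\Pi$ is an open arc joining the ends $q_1,q_2$ of the segment $Y\cap\ell$. Label them so that $q_1,p_1,p_2,q_2$ are in order on $\ell$. As $E$ is closed, (3) gives $q_1,q_2\in P$. The sets $P_i$ are convex and disjoint, so $q_i\in P_i$. Thus $(\partial Y\cap\Pi)\setminus P$ is an enclosed bridge. A second bridge misses $E$ and is again not enclosed, so (b) selects the first. $\square$

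**Example 3.1.** Take the data of [11, Example 3.1]:

$$F_1(x)=\|x-(7,5)\|_\infty,\qquad F_2(x)=\|x-(18,3)\|_1,\qquad Y=[0,20]\times[-7,0].$$

At each $x\in Y$ both criteria decrease in the direction $(\operatorname{sign}(7-x_1),2)$, so $W\cap Y=\emptyset$. We have $P_1=[2,12]\times\{0\}$ and $P_2=\{(18,0)\}$. The point $(15,0)$ is dominated by $(14,2)$, so $\Pi$ is the upper half-plane. By (3), $E=[2,18]\times\{0\}$.

### 3.2. The case $\mathrm{WE}(F_1,F_2)\cap Y\ne\emptyset$

Let $H_j$, $j\in J$, be the components of $\partial Y\setminus(W\cup P)$. Choose any $y_j\in H_j$ and any $z_j\in D(y_j)$. Let $J^*$ consist of the indices $j$ such that either

- $y_j$ is not on the chord and $y_j\in\Delta(z_j)$, or
- $y_j$ is on the chord and $Y$ misses the open side of $\ell$ that contains $z_j$.

**Theorem 3.2.** *With this notation,*

$$\mathrm{WE}(F_1,F_2;Y)=(W\cap Y)\cup P_1\cup P_2\cup\bigcup_{j\in J^*}H_j.\tag{4}$$

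**Proof.** A feasible point of $[a_i,p_i]$ belongs to $P_i$, so $H_j$ can meet $C$ only in the open chord. If it does, the chord lies in $\partial Y$. Then $H_j$ stays within the chord, because it contains neither $p_1$ nor $p_2$.

Consequently either $\omega$ or $\Pi(\cdot)$ is defined and constant on $H_j$. By Lemmas 3.1 and 3.2, $H_j$ lies in $E$ if $j\in J^*$ and misses $E$ otherwise. Now apply (2). $\square$

Theorem 3.2 of [11] asserts (4) with another index set $J'$. It is stated under the conventions that $P\subseteq\partial Y$ and that each $H_j$ has ends $h_1,h_2$ with

$$F_1(h_1)<F_1(h_2),\qquad F_2(h_2)<F_2(h_1).\tag{5}$$

There, $j\in J'$ means that no point $c$ of $W$ in the relative interior of $Y$ satisfies both $F_1(c)>F_1(h_1)$ and $F_2(c)>F_2(h_2)$. The next two examples satisfy these conventions and show that $J'$ can be too large.

**Example 3.2.** Let $F_1$ and $F_2$ be the Euclidean distances to $(-2,0)$ and $(2,0)$, and let $Y=[-1,1]\times[-1,0]$. Then $W\cap Y$ is the top side of $Y$. The rest of $\partial Y$ is a single arc $H_j$, and $j\in J'$ because $W$ misses the interior of $Y$. Yet $(0,-1)\in H_j$ is dominated by $(0,0)$.

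**Example 3.3.** Let $Y=[-1,1]\times[1,2]$, and consider the convex, inf-compact criteria

$$F_1(x)=N(x)+x_1,\qquad F_2(x)=N(x)-x_1,$$

where $N(x)=\|x\|_2-x_2+\max\{0,\|x\|_2-3\}$.

At points of $Y$ with $x_1\ne0$, both criteria strictly decrease as $x_2$ increases. At points of $Y$ with $x_1=0$ both vanish, while $F_1+F_2\ge0$ everywhere. Hence $W\cap Y=\{0\}\times[1,2]$. Also $P_1=\{(-1,2)\}$ and $P_2=\{(1,2)\}$.

The arc from $h_1=(-1,2)$ through $(-1,1)$ to $h_2=(0,1)$ has its index in $J'$, since $F_2=0$ on $W\cap Y$. Yet $(-1,1)$ is dominated by $(-1,2)$.

For continuous criteria, the printed rule is correct once these two degeneracies are excluded. Write $F=(F_1,F_2)$ and compare vectors componentwise. The following is proved in Appendix B.

**Proposition 3.1.** *Let $F$ be continuous, let $P\subseteq\partial Y$, and let $H_j$ have ends $h_1,h_2$ satisfying (5). Then $j\in J^*$ implies $j\in J'$. The converse holds provided that*

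(i) *$W$ meets $\operatorname{int}Y$, and*

(ii) *no $x\in\operatorname{int}Y$ satisfies $F(x)\le F(h_1)$ or $F(x)\le F(h_2)$.*

Neither condition can be dropped: Example 3.2 violates only (i), and Example 3.3 violates only (ii).

## 4. The general multicriteria problem

Helly's theorem states that finitely many convex sets in the plane have a common point if every three of them do [14, Theorem 21.6]. We apply it with $Y$ as one of the sets.

**Theorem 4.1.** *For $k\ge3$,*

$$\mathrm{WE}(F_1,\dots,F_k;Y)=\bigcup_{i,j}\mathrm{WE}(F_i,F_j;Y)\ \cup\ \bigcup_{i,j,l}\bigl(\mathrm{WE}(F_i,F_j,F_l)\cap Y\bigr).$$

*If $\mathrm{WE}(F_1,\dots,F_k)\cap Y=\emptyset$, the second union is empty.*

**Remark 4.1.** This statement contains Theorems 4.1 and 4.2 and Corollaries 4.1 and 4.2 of [11].

**Proof.** A point $y\in Y$ belongs to the left side exactly when the convex sets $Y,S_1(y),\dots,S_k(y)$ have no common point. By Helly's theorem, this happens exactly when some three of them have none. For the triple $Y,S_i(y),S_j(y)$, this says that $y\in\mathrm{WE}(F_i,F_j;Y)$. For the triple $S_i(y),S_j(y),S_l(y)$, it says that $y\in\mathrm{WE}(F_i,F_j,F_l)$. The last assertion follows from $\mathrm{WE}(F_i,F_j,F_l)\subseteq\mathrm{WE}(F_1,\dots,F_k)$. $\square$

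## 5. Concluding remarks

For strictly quasiconvex, inf-compact criteria on a closed convex planar region, Theorems 3.1, 3.2 and 4.1 describe the whole weakly efficient set. Theorems 3.1 and 4.1 are the results of [11] at full strength. Theorem 3.2 keeps the form of the corresponding result of [11] but changes the rule for selecting arcs, as the counterexamples require. None of the three needs continuous criteria, a bounded region or a nonempty interior. The triangle test is planar, and we make no claim about higher dimensions.

## Appendix A

**Proof of Lemma 3.1.** For $x\notin C$, choose $z\in D(x)$. The closed pentagon with successive vertices $p_1,a_1,z,a_2,p_2$ avoids $x$: three of its sides lie in $C$, and $[a_i,z]\subseteq S_i(x)$. Let $\omega(x)$ be its winding number about $x$. Sliding $z$ within the convex set $D(x)$ shows that the choice of $z$ is immaterial.

By (B), one $z$ serves for all points near $x$, so $\omega$ is locally constant. By (B) again, one $z$ serves for all points far from the origin. So $\omega$ vanishes far away, and hence on the unbounded component of $\mathbb R^2\setminus C$.

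If moreover $x\in Y\setminus P$, then the convex set $S_i(x)$ contains $p_i$ as well as $a_i$ and $z$. We can thus slide each $a_i$ to $p_i$ without the polygon touching $x$. The pentagon becomes the perimeter of $\Delta(z)$, which therefore avoids $x$ and has winding number $\omega(x)$ about it. The equivalences follow. $\square$

**Proof of Lemma 3.2.** (i) By Lemma 3.1, $\omega(y)\ne0$ implies $y\in\operatorname{encl}(C)$. The following two implications close the cycle.

*If $\omega(y)=0$, then $y\notin E$.* Take $z\in D(y)$. Then $y\notin\Delta(z)$, so the directions from $y$ to $p_1,p_2,z$ lie in an open half-plane. The ray from $y$ in the middle one of these directions meets all three sides

$$[p_1,z]\subseteq S_1(y),\qquad[p_2,z]\subseteq S_2(y),\qquad[p_1,p_2]\subseteq Y.$$

By (A) and the convexity of $Y$, the points of this ray just beyond $y$ are feasible and dominate $y$.

*If $y\notin E$, then $y\notin\operatorname{encl}(C)$.* Take $w\in D(y)\cap Y$. We show that the half-line of points $x=y+t(y-w)$, $t\ge0$, misses $C$. Since $y\in[w,x]$, (A) gives $x\notin S_i(y)$ for $i=1,2$. So $w$ dominates $x$, and $x\notin W$. Also $x\notin[a_i,p_i]$, because this segment lies in $S_i(y)$. Finally, if $x$ were on the chord, then $y\in\Delta(w)$. Lemma 3.1 would give $y\in\operatorname{int}\Delta(w)\subseteq\operatorname{int}Y$, contrary to $y\in\partial Y$.

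(ii) Let $z\in D(y)$. If $z\in\ell$, then $y\in[p_i,z]\subseteq S_i(y)$ for some $i$, which is impossible. So the convex set $D(y)$ lies in one open side $\Pi(y)$ of $\ell$. This side is locally constant, because $z$ also dominates the points near $y$.

If $Y$ misses $\Pi(y)$, it misses $D(y)$, and $y\in E$. If instead $u\in Y\cap\Pi(y)$, then the triangle $\Delta(u)\subseteq Y$ contains the points of $(y,z]$ near $y$, and these dominate $y$. $\square$

## Appendix B

**Proof of Proposition 3.1.** By (2), $h_1,h_2\in E$. Put $\varphi=F_1-F_2$, $\alpha=\varphi(h_1)$ and $\beta=\varphi(h_2)$. Then $\alpha<\beta$ by (5).

Let $j\in J^*$, and suppose that $c\in W\cap Y$ satisfies $F_i(c)>F_i(h_i)$ for $i=1,2$. Neither $h_1$ nor $h_2$ dominates $c$, so $F_2(c)\le F_2(h_1)$ and $F_1(c)\le F_1(h_2)$. Hence $\alpha<\varphi(c)<\beta$, and some $y\in H_j\subseteq E$ has $\varphi(y)=\varphi(c)$. Neither of $y,c$ dominates the other, so $F(y)=F(c)$. This gives $y\in W$, a contradiction. Thus $j\in J'$.

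Conversely, let $j\in J'$ and assume (i) and (ii). We use the usual scalarization argument for connectedness (compare [12]). Define

$$g_\tau=\max\{F_1,F_2+\tau\},\qquad K_\tau=\arg\min_Yg_\tau,\qquad K=\bigcup_{\alpha\le\tau\le\beta}K_\tau.$$

Each $K_\tau$ is a nonempty convex subset of $E$. Since $h_1,h_2\in E$, we have $h_1\in K_\alpha$ and $h_2\in K_\beta$. The set $\{(\tau,x):\alpha\le\tau\le\beta,\ x\in K_\tau\}$ is compact. A partition of $K$ into two nonempty closed sets would split no $K_\tau$, and so would induce such a partition of $[\alpha,\beta]$. Hence $K$ is connected.

For $x\in K_\tau$ with $\alpha\le\tau\le\beta$, we have $g_\tau(x)\le g_\tau(h_1)=F_2(h_1)+\tau$ and $g_\tau(x)\le g_\tau(h_2)=F_1(h_2)$. Therefore

$$F_2\le F_2(h_1)\quad\text{and}\quad F_1\le F_1(h_2)\qquad\text{on }K.\tag{6}$$

Take any $c\in W\cap\operatorname{int}Y$. Since $j\in J'$, we may assume by symmetry that $F_1(c)\le F_1(h_1)$. Then $F_2(c)>F_2(h_1)$ by (ii). Moreover $F_1(p_1)<F_1(c)$, because $P\subseteq\partial Y$. As $p_1$ does not dominate $c$, it follows that $F_2(p_1)\ge F_2(c)$. By (6), neither $c$ nor $p_1$ belongs to $K$.

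Since $c$ was arbitrary, (2) gives $K\subseteq\partial Y$. Since such a $c$ exists by (i), $K$ omits a point of $P\subseteq\partial Y\setminus H_j$. The connected set $K$ can then join $h_1$ to $h_2$ only along $H_j$. Hence $H_j\subseteq K\subseteq E$, and $j\in J^*$. $\square$

## References

[1] Wendell RE, Hurter AP. Location theory, dominance and convexity. Operations Research 1973;21:314–21.

[2] Carrizosa E, Conde E, Fernández FR, Puerto J. Efficiency in Euclidean constrained location problems. Operations Research Letters 1993;14:291–5.

[3] Carrizosa E, Plastria F. A characterization of efficient points in constrained location problems with regional demand. Operations Research Letters 1996;19:129–34.

[4] Ndiaye M, Michelot C. Efficiency in constrained continuous location. European Journal of Operational Research 1998;104:288–98.

[5] Auger A, Brockhoff D, Opravš L, Tušar T. Pareto set characterization in constrained multiobjective optimization and the COBI problem generator. arXiv:2604.09131; 2026.

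[6] Ward J. Structure of efficient sets for convex objectives. Mathematics of Operations Research 1989;14:249–57.

[7] Rodríguez-Chía AM, Puerto J. Geometrical description of the weakly efficient solution set for multicriteria location problems. Annals of Operations Research 2002;111:181–96.

[8] Ehrgott M, Nickel S. On the number of criteria needed to decide Pareto optimality. Mathematical Methods of Operations Research 2002;55:329–45.

[9] Plastria F. On the structure of the weakly efficient set for quasiconvex vector minimization. Journal of Optimization Theory and Applications 2020;184:547–64.

[10] Günther C, Tammer C. Relationships between constrained and unconstrained multi-objective optimization and application in location theory. Mathematical Methods of Operations Research 2016;84:359–87.

[11] Puerto J, Rodríguez-Chía AM. Quasiconvex constrained multicriteria continuous location problems: structure of nondominated solution sets. Computers & Operations Research 2008;35:750–65.

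[12] Warburton AR. Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives. Journal of Optimization Theory and Applications 1983;40:537–57.

[13] Karamardian S. Strictly quasi-convex (concave) functions and duality in mathematical programming. Journal of Mathematical Analysis and Applications 1967;20:344–58.

[14] Rockafellar RT. Convex analysis. Princeton, NJ: Princeton University Press; 1970.
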